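# Adaptive Gibbs samplers that outperform their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an adaptive random scan Gibbs sampler whose selection probabilities converge can be more accurate than the sampler it converges to. We give an explicit rule, which uses no knowledge of the target, that reduces the asymptotic variance of every square integrable function $f$ from $\sigma^2$ to $(\sigma^2+\operatorname{Var}_\pi f)/2$ whenever the limiting sampler is geometrically ergodic. This value is optimal among such rules in a local minimax sense. No state-independent scan with the same update frequencies does better, and in an example all state-independent scans lose a factor approaching 2. A second rule, which evaluates conditional probabilities, removes all the variance except that of the highest order interaction, and this is also optimal.

## 1. Introduction

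A Gibbs sampler estimates $\pi(f)$ by averaging $f$ along a trajectory in which one coordinate at a time is redrawn from its full conditional distribution. Once the coordinates are fixed, the remaining design choice is the order in which to visit them. The random scan draws them independently from a vector $\alpha$ of selection probabilities. An adaptive sampler replaces $\alpha$ by a vector $\alpha_n$ computed from the run so far.

The usual aim of adaptation is to learn a good fixed $\alpha$ [5, 14]. Accordingly, central limit theorems for adaptive algorithms give conditions under which the algorithm inherits the asymptotic variance of its limiting kernel [1, 12]. However, Łatuszyński, Roberts and Rosenthal [13, Example 3.1] showed that an adaptive Gibbs sampler need not behave like its limit. In their example $\alpha_n$ depends on the current state and converges uniformly, the limiting sampler is ergodic, and the adaptive one is transient. We ask whether this effect can be put to use. *Can an adaptive Gibbs sampler with $\alpha_n\to\alpha$ be more accurate than its limit, and by how much?*

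As an illustration, take three independent uniform signs and $f(x)=(x_1x_2+x_2x_3+x_3x_1)/\sqrt3$. The uniform random scan has asymptotic variance $2$. The systematic scan has $5/3$, and no order chosen without looking at the states does better. Yet selection probabilities that converge to $(1/3,1/3,1/3)$ can achieve $3/2$ with no knowledge of $\pi$ or $f$. If the rule may evaluate conditional probabilities, they can achieve $0$.

We call a rule *blind* if it does not depend on the target, and *informed* otherwise. The error of a random scan has two sources, the conditional draws and the choices of coordinate. Our blind rule cancels the second. It divides the space into cells, and in each cell it slightly favours the coordinates that have been chosen too rarely from that cell. Our informed rule also uses the selection probabilities to offset the noise in the draws.

The closest earlier work is that of Greenwood, McKeague and Wefelmeyer [8], who computed information bounds for estimating $\pi(f)$ from nonadaptive Gibbs output. For uniform $\alpha$, the variance of our blind sampler is their bound for the deterministic sweep. The ergodic average of the systematic scan attains this bound when there are two coordinates ([8]; see also [4, 16]). In higher dimensions, [8] shows that it comes close under weak dependence. We show that in dimension three or more no state-independent scan attains the bound in general, while an adaptive scan attains it exactly. Methods such as [5, 14, 15] instead optimize a state-independent scan for a given target.

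The idea of correcting accumulated imbalances is borrowed. It underlies biased coin designs [19], rotor walks [10] and robust on-policy sampling [20], and fine stratification is known to make simple estimators efficient in experiments with independent units [3]. Our informed rule is related to control variates [4, 6], which change the estimator, and to self-repellent samplers [7, 11], which reduce variance by reweighting the transitions according to the past. Here every update is an exact Gibbs update for $\pi$, and the estimator is the plain average.

Section 2 defines the algorithms and Section 3 works out the example. Sections 4 and 5 state the limit theorems for the blind and informed rules and prove the matching lower bounds. The two limit theorems have a common proof, given in Section 6.

## 2. Preliminaries

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ be a product of standard Borel spaces, and let $\pi$ be a probability measure on it. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $L^2_0(\pi)$ for the functions with mean zero. The kernel $P_i$ that redraws coordinate $i$ from its full conditional is an orthogonal projection in $L^2(\pi)$. Put
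$$\mathcal E_i(h)=\langle h,h-P_ih\rangle=\|h\|^2-\|P_ih\|^2 .$$

Fix a probability vector $\alpha$ with positive entries. The random scan sampler `RSG`$(\alpha)$ has kernel $P=P_\alpha=\sum_i\alpha_iP_i$. We use the adaptive sampler of [13], allowing the rule to remember which coordinates it selected.

**Algorithm 2.1** (`AdapRSG`).

1. Compute a probability vector $\alpha_n=R_n(X_0,I_1,X_1,\dots,I_{n-1},X_{n-1})$.
2. Draw $I_n\in\{1,\dots,d\}$ with probabilities $\alpha_n$.
3. Draw $X_n\sim P_{I_n}(X_{n-1},\cdot)$.

Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ steps. The sampler is *ergodic* if the law of $X_n$ tends to $\pi$ in total variation. For a real-valued $f\in L^2(\pi)$ put $\bar f=f-\pi(f)$ and $S_n(f)=\sum_{k=1}^n\bar f(X_k)$. We assume throughout that the limiting sampler is geometrically ergodic, in the following standard form.

**Assumption 2.2.** There are $V:\mathcal X\to[1,\infty]$ with $\pi(V)<\infty$, $C_V<\infty$ and $\rho<1$ such that
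$$|P^n\varphi(x)-\pi(\varphi)|\le C_VV(x)\rho^n\qquad\text{whenever }|\varphi|\le V\text{ and }V(x)<\infty .$$

For a reversible, irreducible kernel, this holds if and only if $P$ has norm less than one on $L^2_0(\pi)$ [17, 18]. Thus $G=(\mathrm{Id}-P)^{-1}$ is bounded on $L^2_0(\pi)$. With $g=G\bar f$, define
$$v(f,\alpha)=\langle\bar f,g\rangle=\sum_i\alpha_i\mathcal E_i(g),\qquad \sigma^2(f,\alpha)=\|g\|^2-\|Pg\|^2 .$$
The second quantity is the asymptotic variance of `RSG`$(\alpha)$. Since $Pg=g-\bar f$,
$$v(f,\alpha)=\tfrac12\big(\sigma^2(f,\alpha)+\operatorname{Var}_\pi f\big).\tag{1}$$
As $P$ is positive semidefinite, $v<\sigma^2$ unless $P\bar f=0$. The forms $\sum_i\beta_i\mathcal E_i$ are comparable for different positive $\beta$, so $v(f,\beta)$ is defined for every positive probability vector $\beta$.

Our rules use finite measurable partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\mathcal X$. We require that each refines the previous one, that together they generate the Borel $\sigma$-field, and that $\log|\mathcal A_j|=o(j)$. Such partitions always exist and need not depend on $\pi$. Fix $\eta\in(0,1/10)$. *Epoch $j$* consists of the steps $2^j\le n<2^{j+1}$, and we set
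$$\ell_j=2^j,\qquad \kappa_j=\ell_j^{-1+\eta},\qquad \varepsilon_j=\tfrac14\ell_j^{-1/2+2\eta}.$$

**Algorithm 2.3** (`BlindRSG`$(\alpha)$). Step $n$, in epoch $j$, is as follows.

1. If $n=2^j$, set $T(A,i)=0$ for all $A\in\mathcal A_j$ and all $i$.
2. Let $A\in\mathcal A_j$ be the cell containing $X_{n-1}$. Let $\theta_i$ be the point of $[-\varepsilon_j,\varepsilon_j]$ nearest to $\kappa_jT(A,i)$, and set
$$\alpha_{n,i}=\alpha_i\Big(1-\theta_i+\sum_l\alpha_l\theta_l\Big).$$
3. Draw $I_n$ and $X_n$ as in Algorithm 2.1.
4. For each $i$, add $\mathbf 1\{I_n=i\}-\alpha_i$ to $T(A,i)$.

**Algorithm 2.4** (`InformedRSG`$(\alpha)$). Replace step 4 of Algorithm 2.3 by the following: for each $A'\in\mathcal A_j$ and each $i$, add $\alpha_i\big(P_i(X_n,A')-P(X_n,A')\big)$ to $T(A',i)$.

In both algorithms $\alpha_n$ is a probability vector, and on every trajectory
$$|\alpha_{n,i}/\alpha_i-1|\le 2\varepsilon_j\le\min\{1/2,\;n^{-1/2+2\eta}\}.\tag{2}$$
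So the selection probabilities stay away from zero and adaptation diminishes uniformly, as required in [13, Theorem 4.2]. The blind rule costs one cell lookup and $O(d)$ further operations per step.

Finally, a *state-independent scan* draws the whole sequence $(I_n)$ in advance, from any joint law, independently of $X_0\sim\pi$. This includes systematic, random and random permutation scans. We measure its accuracy by $\liminf_n n^{-1}\mathbb ES_n(f)^2$. For adaptive samplers, asymptotic variance means the variance in the central limit theorem.

## 3. An example

We first show that $v(f,\alpha)$ is in general out of reach without looking at the states.

**Example 3.1.** Let $\pi$ be uniform on $\{-1,1\}^d$, let $1\le q\le d$, and let
$$f(x)=\binom dq^{-1/2}\sum_{|S|=q}\ \prod_{i\in S}x_i .$$
For uniform $\alpha$ we have $Pf=(1-q/d)f$. Hence $v(f,\alpha)=d/q$ and $\sigma^2(f,\alpha)=2d/q-1$.

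**Proposition 3.2.** *In Example 3.1, every state-independent scan satisfies*
$$\liminf_n\frac{\mathbb ES_n(f)^2}{n}\ \ge\ \frac{2d-q+1}{q+1}=\frac dq+\frac{(q-1)(d-q)}{q(q+1)},$$
*with equality for the systematic scan.*

*Proof.* The kernel $P_i$ annihilates $\prod_{l\in S}x_l$ if $i\in S$, and fixes it otherwise. Condition on the scan, and let $r$ be the number of distinct coordinates among $I_{s+1},\dots,I_t$. The covariance of $f(X_s)$ and $f(X_t)$ is then $\binom{d-r}q/\binom dq$. This is nonincreasing in $r$, and $r\le\min(t-s,d)$, with equality for the systematic scan. The lower limit is therefore at least
$$1+2\sum_{r=1}^d\binom{d-r}q\Big/\binom dq=1+2\binom d{q+1}\Big/\binom dq=1+\frac{2(d-q)}{q+1}.\qquad\square$$

The bound exceeds $d/q$ whenever $1<q<d$, which is possible for every $d\ge3$. For $q=\lfloor\sqrt d\rfloor$, the ratio of the two tends to $2$ as $d\to\infty$. By (1), no example can give a larger ratio.

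## 4. Efficiency—the blind case

Our main result is that Algorithm 2.3 attains $v(f,\alpha)$ for all $f$ at once.

**Theorem 4.1.** *Let Assumption 2.2 hold and let $V(x_0)<\infty$. Then* `BlindRSG`$(\alpha)$ *started at $x_0$ is ergodic, and for every $f\in L^2(\pi)$,*
$$n^{-1/2}S_n(f)\ \Rightarrow\ N\big(0,v(f,\alpha)\big).$$

**Remark 4.2.**

1. The rule depends on neither $\pi$ nor $f$.
2. By (1), the same weights minimize $v(f,\cdot)$ and $\sigma^2(f,\cdot)$. The gain is therefore additional to any gain from tuning $\alpha$. It approaches a factor of 2 for slowly mixing functions.
3. The proof uses $P_i^2=P_i$ only to evaluate the final variance. It applies to any $\pi$-reversible kernels $P_i$ whose mixture satisfies Assumption 2.2, such as Metropolis-within-Gibbs updates. The limiting variance is then $\sigma^2(f,\alpha)-\sum_i\alpha_i\|P_ig-Pg\|^2$.

Since $\eta$ may be arbitrarily small, the next result shows that the exponent in (2) cannot be improved.

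**Proposition 4.3.** *Let Assumption 2.2 hold and let $V(x_0)<\infty$. Suppose that an* `AdapRSG` *started at $x_0$ satisfies $|\alpha_n-\alpha|\le a_n$ for a deterministic sequence $a_n=o(n^{-1/2})$. Then $n^{-1/2}S_n(f)\Rightarrow N(0,\sigma^2(f,\alpha))$ for every $f\in L^2(\pi)$.*

Both results are proved in Section 6. We turn to lower bounds.

### 4.1. State-independent scans

The following Cramér–Rao argument extends the bound of [8] to the ergodic average of any state-independent scan.

**Proposition 4.4.** *If a state-independent scan satisfies $n^{-1}\sum_{k\le n}\mathbb P(I_k=i)\to\alpha_i$ for each $i$, then $\liminf_n n^{-1}\mathbb ES_n(f)^2\ge v(f,\alpha)$ for every $f\in L^2(\pi)$.*

*Proof.* Condition on the scan. Every $X_k$ has law $\pi$, and
$$U_n=g(X_0)+\sum_{k\le n}\big(g(X_k)-P_{I_k}g(X_{k-1})\big)$$
is a martingale with second moment $\|g\|^2+\sum_{k\le n}\mathcal E_{I_k}(g)$. We claim that $\mathbb E[\varphi(X_k)U_k]=\langle\varphi,g\rangle$ for all $\varphi\in L^2(\pi)$. This is clear for $k=0$. If it holds for $k-1$ and $I_k=i$, then
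$$\mathbb E[\varphi(X_k)U_k]=\langle P_i\varphi,g\rangle+\langle\varphi,g\rangle-\langle P_i\varphi,P_ig\rangle=\langle\varphi,g\rangle .$$
Averaging over the scan gives $\mathbb E[S_n(f)U_n]=nv(f,\alpha)$ and $\mathbb EU_n^2=nv(f,\alpha)+o(n)$. Now apply the Cauchy–Schwarz inequality. $\square$

### 4.2. Blind adaptive rules

A bound for blind rules must involve more than one target, since a rule tailored to $\pi$ can do better at $\pi$ (Section 5). For $0<\delta\le1/2$, let $\mathcal U_\delta$ be the set of probability measures $\pi'\ll\pi$ with $|d\pi'/d\pi-1|\le\delta$. Let $\mathcal Y$ be a compact convex set of positive probability vectors, for example $\{\alpha\}$.

**Theorem 4.5.** *Let Assumption 2.2 hold and let $f\in L^2(\pi)$. Fix a rule $(R_n)$, an initial law $\nu\ll\pi$, and estimators $\hat f_n$ that are measurable functions of the first $n$ steps. Suppose that, for each target $\pi'\in\mathcal U_\delta$:*

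*(a) either the sampler is ergodic and $\alpha_n$ converges in probability to a nonrandom point of $\mathcal Y$, which may depend on $\pi'$; or* `RSG`$(\alpha)$ *is uniformly ergodic, $\alpha_n\in\mathcal Y$, and $|\alpha_n-\alpha_{n-1}|\to0$ in probability;*

*(b) $\sqrt n\,(\hat f_n-\pi'(f))\Rightarrow N(0,\Sigma(\pi'))$.*

*Then*
$$\sup_{\pi'\in\mathcal U_\delta}\Sigma(\pi')\ \ge\ \min_{\beta\in\mathcal Y}v(f,\beta).$$

The second alternative in (a) is the setting of [13, Theorem 4.2]. The proof perturbs the target as in [8]. It avoids regularity assumptions on the estimator by averaging over the perturbation, following Bahadur [2].

*Proof.* We first check that, under each $\pi'$ and for bounded $\varphi$,
$$\mathbb E\big[\alpha_{n,i}\big(\varphi(X_{n-1})-\pi'(\varphi)\big)\big]\to0.\tag{3}$$
Under the first alternative this is immediate. Under the second, fix $L$. At a cost $o(1)$, we may replace $\alpha_n$ by $\alpha_{n-L}$ and couple steps $n-L,\dots,n-1$ with $L$ steps of `RSG`$(\alpha_{n-L})$. By [13, Lemma 4.4], the $L$-step law of `RSG`$(\beta)$ tends to $\pi'$ in total variation, uniformly in the starting point and in $\beta\in\mathcal Y$. Letting $L\to\infty$ gives (3).

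We may assume that $f$ is not a.e. constant and that $\Sigma^*=\sup\Sigma(\pi')$ is finite. Put $\mathcal E^*(h)=\max_{\beta\in\mathcal Y}\sum_i\beta_i\mathcal E_i(h)$. It suffices to prove
$$\langle\bar f,h\rangle^2\le\Sigma^*\,\mathcal E^*(h)\tag{4}$$
for bounded $h\in L^2_0(\pi)$. Indeed, (4) then extends to $L^2_0(\pi)$ by continuity. Let $\beta^*$ minimize $v(f,\cdot)$ on $\mathcal Y$, with value $v^*$, and let $g^*=(\mathrm{Id}-P_{\beta^*})^{-1}\bar f$. The derivative of $v(f,\cdot)$ at $\beta^*$ in the direction $\beta-\beta^*$ is $-\sum_i(\beta_i-\beta_i^*)\mathcal E_i(g^*)$, and it is nonnegative for $\beta\in\mathcal Y$. Hence $\mathcal E^*(g^*)=v^*=\langle\bar f,g^*\rangle$, and (4) gives $\Sigma^*\ge v^*$.

To prove (4), put $c=\langle\bar f,h\rangle$ and choose $t_0>0$ with $2t_0\sup|h|\le\delta$. For $0\le t\le2t_0$, the target $\pi_t=(1+th)\pi$ has $\pi_t(f)=\pi(f)+tc$ and Gibbs kernels
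$$P_i^t(x,dy)=\frac{1+th(y)}{1+tP_ih(x)}\,P_i(x,dy).$$
Let $t\le t_0$ and $s=n^{-1/2}\le t_0$. Put $h_t=h/(1+th)$ and $\varphi_i=P_ih^2-(P_ih)^2$. By Taylor expansion, the relative entropy of $P_i^t(x,\cdot)$ with respect to $P_i^{t+s}(x,\cdot)$ is
$$\log\big(1+sP_i^th_t(x)\big)-P_i^t\log(1+sh_t)(x)\ \le\ \frac{s^2}2\big(\varphi_i(x)+Ct_0\big),$$
where $C$ depends only on $h$.

Let $\mathrm{KL}_n(t)$ be the relative entropy of the first $n$ steps under $\pi_t$ with respect to those under $\pi_{t+s}$. The rule and the initial law are the same for both targets, so only the Gibbs draws contribute to the chain rule. Thus $\mathrm{KL}_n(t)$ is uniformly bounded. Since $\pi(\varphi_i)=\mathcal E_i(h)$, (3) gives
$$\limsup_n\mathrm{KL}_n(t)\le\tfrac12\big(\mathcal E^*(h)+C't_0\big).\tag{5}$$

Put $Z_n(t)=\sqrt n(\hat f_n-\pi_t(f))$, so that $Z_n(t)=Z_n(t+s)+c$. For $\lambda\in\mathbb R$, let $\phi(z)$ be $-\lambda z$ truncated to $[-\tau,\tau]$. The variational inequality for relative entropy gives
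$$\mathrm{KL}_n(t)\ge\mathbb E_t\,\phi(Z_n(t))-\log\mathbb E_{t+s}\exp\phi\big(Z_n(t+s)+c\big).$$
Integrate over $t\in[0,t_0]$. Replacing $t+s$ by $t$ in the last term changes the integral by at most $2\tau s$. Let $n\to\infty$, using (b), (5), bounded convergence and Fatou's lemma. Then let $\tau\to\infty$. The limiting integrand on the right tends to $\lambda c-\lambda^2\Sigma(\pi_t)/2$, uniformly in $t$, so
$$\lambda c-\tfrac12\lambda^2\Sigma^*\le\tfrac12\big(\mathcal E^*(h)+C't_0\big).$$
Letting $t_0\to0$ and optimizing over $\lambda$ proves (4). $\square$

**Remark 4.6.** For $\mathcal Y=\{\alpha\}$, the ergodic average of `BlindRSG`$(\alpha)$ attains this bound as $\delta\to0$. Indeed, passing from $\pi$ to $\pi'\in\mathcal U_\delta$ preserves irreducibility, and changes variances and the forms $\mathcal E_i$ by factors in $[1-\delta,1+\delta]$. So Theorem 4.1 applies to $\pi'$. The formula $v=\sup_h\operatorname{Cov}(f,h)^2/\sum_i\alpha_i\mathcal E_i(h)$ then shows that $\Sigma(\pi')\to v(f,\alpha)$ uniformly as $\delta\to0$.

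## 5. Efficiency—the informed case

Let
$$H_0=\{h\in L^2(\pi):P_ih=0\text{ for all }i\},$$
and let $\Pi$ be the orthogonal projection onto $H_0$. The complement $H_0^\perp$ is the closed span of the functions that omit at least one coordinate. For a product measure, $\Pi f$ is the $d$-way interaction in the analysis of variance decomposition of $f$.

**Theorem 5.1.** *Let Assumption 2.2 hold and let $V(x_0)<\infty$. Then* `InformedRSG`$(\alpha)$ *started at $x_0$ is ergodic, and for every $f\in L^2(\pi)$,*
$$n^{-1/2}S_n(f)\ \Rightarrow\ N\big(0,\|\Pi f\|^2\big).$$

The limiting variance does not depend on $\alpha$ and never exceeds that of independent sampling. It is zero for every function of at most $d-1$ coordinates, and in particular for all marginal means. The next result shows that what remains cannot be removed.

**Proposition 5.2.** *Consider any* `AdapRSG` *whose initial law has a bounded density with respect to $\pi$, and which satisfies the weak law of large numbers for every function in $L^1(\pi)$.*

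*(a) For $h\in H_0$, $n^{-1/2}S_n(h)\Rightarrow N(0,\|h\|^2)$.*

*(b) If $n^{-1/2}S_n(f)\Rightarrow N(0,\Sigma(f))$ with $\Sigma(f)\le\|\Pi f\|^2$ for all $f\in L^2(\pi)$, then $\Sigma(f)=\|\Pi f\|^2$ for all $f\in L^2(\pi)$.*

*Proof.* For $\varphi\ge0$ we have
$$\mathbb E[\varphi(X_k)\mid\mathcal F_{k-1}]\le\sum_iP_i\varphi(X_{k-1}).\tag{6}$$
Hence each $X_k$ has a bounded density, and the $h(X_k)$ are square integrable martingale differences, whatever the rule.

The averages of the right side of (6) converge in probability to $d\cdot\pi(\varphi)$. Taking $\varphi=h^2\mathbf 1\{|h|>\tau\}$ with $\tau$ large gives the conditional Lindeberg condition. For the bounded function $\varphi=h^2\mathbf 1\{|h|\le\tau\}$, the averages of $\mathbb E[\varphi(X_k)\mid\mathcal F_{k-1}]$ and of $\varphi(X_k)$ differ by $o_{\mathbb P}(1)$. So the averaged conditional variances converge to $\|h\|^2$, and (a) follows from the martingale central limit theorem [9, Corollary 3.1].

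In (b), the hypothesis gives $S_n(f-\Pi f)=o_{\mathbb P}(\sqrt n)$. Now apply (a) to $\Pi f$. $\square$

**Remark 5.3.** These results are asymptotic. In high dimensions, fine partitions may be needed before most of the gain appears, and we give no finite-sample bound. We also keep the limit $\alpha$ fixed, and do not analyse learning it during the same run.

## 6. Proofs of Theorems 4.1 and 5.1 and Proposition 4.3

We first show that samplers with $\alpha_n$ close to $\alpha$ are stable. We then compute the first order effect of the perturbation, and finally solve the resulting linear feedback equation. The use of the Poisson equation is standard in adaptive MCMC [1, 12]. Constants $C$ may change from line to line, but do not depend on the step or the epoch.

### 6.1. Stability

In this subsection Assumption 2.2 holds, $V(x_0)<\infty$, and the rule is arbitrary subject to the deterministic bound
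$$|\alpha_{n,i}/\alpha_i-1|\le Cn^{-1/4}.\tag{7}$$
This covers both of our algorithms, by (2), and the samplers of Proposition 4.3.

**Lemma 6.1.** *The sampler is ergodic. Moreover, there are Borel sets $D_n$ such that*
$$\sum_n\mathbb P(X_n\in D_n)<\infty\qquad\text{and}\qquad\mathbb P(X_n\in A\setminus D_n)\le3\pi(A)\quad\text{for all }n\text{ and all Borel }A .$$

*Proof.* For $\varphi\ge0$, iterating (7) gives
$$\mathbb E\varphi(X_{n+L})\le\big(1+C(n+1)^{-1/4}\big)^L\,\mathbb EP^L\varphi(X_n).\tag{8}$$
We have $P^LV\le\pi(V)+C_V\rho^LV$, so each $\mathbb EV(X_n)$ is finite. Fix $L$ with $C_V\rho^L\le1/4$. For large $n$, (8) gives $\mathbb EV(X_{n+L})\le2\pi(V)+\frac12\mathbb EV(X_n)$. Thus $\sup_n\mathbb EV(X_n)<\infty$.

Next apply (8) to the last $L=\lfloor n^{1/5}\rfloor$ steps up to time $n$. Uniformly in $A$,
$$\mathbb P(X_n\in A)\le(1+o(1))\big(\pi(A)+C\rho^L\big).$$
This proves ergodicity. It also gives $\mathbb P(X_n\in A)\le2\pi(A)+\delta_n$ for a summable sequence $\delta_n$.

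Let $D_n$ be the positive set in a Hahn decomposition of $\mathbb P(X_n\in\cdot)-3\pi$. The bound outside $D_n$ holds by construction. Also $\mathbb P(X_n\in D_n)\le\frac23\mathbb P(X_n\in D_n)+\delta_n$, so $\mathbb P(X_n\in D_n)\le3\delta_n$. $\square$

Put $\chi_n=\mathbf 1\{X_n\notin D_n\}$. Almost surely, $\chi_n=1$ for all large $n$. Let $W_n=(X_{n-1},I_n,X_n)$, and let
$$\Lambda(dx,l,dy)=\pi(dx)\,\alpha_l\,P_l(x,dy)$$
be the stationary law of this triple under `RSG`$(\alpha)$. We take finite-valued versions of all functions. For $F\in L^2(\Lambda)$, define
$$N_n(F)=\chi_{n-1}F(W_n)-\mathbb E[\chi_{n-1}F(W_n)\mid\mathcal F_{n-1}].$$
These martingale differences are linear in $F$, and Lemma 6.1 gives
$$\mathbb EN_n(F)^2\le C\|F\|_\Lambda^2 .\tag{9}$$

Write $F_l(x)=\int P_l(x,dy)F(x,l,y)$ and $\widetilde F=\sum_l\alpha_lF_l$. If $\Lambda(F)=0$, put
$$\psi_F=G\widetilde F,\qquad F^\circ(x,l,y)=F(x,l,y)+\psi_F(y)-\psi_F(x).$$
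Then $\sum_l\alpha_lF^\circ_l=0$, and the $L^2$ norms of $\psi_F$, $F^\circ$ and $F_l^\circ$ are at most $C\|F\|_\Lambda$. Almost surely on $\{\chi_{n-1}=1\}$,
$$F(W_n)=\psi_F(X_{n-1})-\psi_F(X_n)+N_n(F^\circ)+\sum_l(\alpha_{n,l}-\alpha_l)F^\circ_l(X_{n-1}).\tag{10}$$
If $|\alpha_k-\alpha|\le a_k$ for deterministic $a_k$, then summing (10) and using Lemma 6.1 gives
$$\sum_{k\le n}F(W_k)=\sum_{k\le n}N_k(F^\circ)+O_{\mathbb P}\Big(1+\sum_{k\le n}a_k\Big).\tag{11}$$

**Lemma 6.2.**

*(a) For $\varphi\in L^1(\pi)$, $n^{-1}\sum_{k\le n}\varphi(X_k)\to\pi(\varphi)$ in probability.*

*(b) If $F\in L^2(\Lambda)$ and $\widetilde F=0$, then $n^{-1/2}\sum_{k\le n}N_k(F)\Rightarrow N(0,\|F\|_\Lambda^2)$.*

*Proof.* For $\varphi\in L^2(\pi)$, part (a) follows from (7), (9) and (11). It extends to $L^1(\pi)$ by approximation, since $\mathbb E[\chi_k|\varphi-\varphi'|(X_k)]\le3\pi(|\varphi-\varphi'|)$.

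For (b), by (7) the conditional variance of $N_k(F)$ is
$$\chi_{k-1}\big(1+O(k^{-1/4})\big)\widetilde{F^2}(X_{k-1}).$$
By (a), its average converges in probability to $\|F\|^2_\Lambda$. Split $F$ according to whether $|F|\le\tau$, and apply (9) to the unbounded part. This shows that the $N_k(F)^2$ are uniformly integrable, so the Lindeberg condition holds. Now apply [9, Corollary 3.1]. $\square$

From now on, let $F_f(x,l,y)=\bar f(y)$. Then $\psi_{F_f}=Pg$ and
$$F_f^\circ(x,l,y)=g(y)-Pg(x).$$

*Proof of Proposition 4.3.* Apply (11) to $F_f$. The remainder is $o_{\mathbb P}(\sqrt n)$, and $\|F_f^\circ\|_\Lambda^2=\sigma^2(f,\alpha)$. Lemma 6.2(b) gives the result. $\square$

### 6.2. The effect of the perturbation

Consider Algorithm 2.3 or 2.4 during epoch $j$. Drop the subscript from $\ell_j,\kappa_j,\varepsilon_j$, and relabel time so that the epoch starts from $X_0$ and has steps $1,\dots,\ell$. Let
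$$\Omega_j=\{\chi_0=\dots=\chi_\ell=1\}.$$
By Lemma 6.1, $\sum_j\mathbb P(\Omega_j^c)<\infty$.

There are $m=d|\mathcal A_j|=\ell^{o(1)}$ counters, indexed by $a=(A,i)$. We write $\lesssim$ for inequality up to a factor $Cm^C$, and $|\cdot|$ for the Euclidean norm on $\mathbb R^m$. Define
$$u_a(x,l)=\mathbf 1_A(x)\big(\mathbf 1\{l=i\}-\alpha_i\big),\qquad
w_a(x,l,y)=\begin{cases}u_a(x,l)&\text{(blind)},\\ \alpha_i(P_i-P)\mathbf 1_A(y)&\text{(informed)}.\end{cases}$$
In both cases $|w_a|\le1$ and $\Lambda(w_a)=0$. The vector of counters after $t$ steps is $T_t=\sum_{k\le t}w(W_k)$. Let $\theta_t$ be $\kappa T_t$ truncated coordinatewise to $[-\varepsilon,\varepsilon]$. Then
$$\alpha_{k,l}-\alpha_l=-\alpha_l\,\theta_{k-1}\cdot u(X_{k-1},l),\qquad\theta_0=0,\qquad|\theta_{k,a}-\theta_{k-1,a}|\le\kappa.\tag{12}$$

**Lemma 6.3.** *Let $F\in L^2(\Lambda)$ with $\Lambda(F)=0$, and put $b_a(F)=\langle u_a,F^\circ\rangle_\Lambda$. For $0\le t\le\ell$, define $r_t(F)$ by*
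$$\sum_{k\le t}F(W_k)=\sum_{k\le t}N_k(F^\circ)-b(F)\cdot\sum_{k\le t}\theta_{k-1}+r_t(F).$$
*Then*
$$\max_t\mathbb E\big[|r_t(F)|;\Omega_j\big]\lesssim\ell^{4\eta}\|F\|_\Lambda,\qquad\mathbb E\big[\max_t|r_t(F)|;\Omega_j\big]\lesssim\ell^{1/2}\|F\|_\Lambda .$$

*Proof.* We may take $\|F\|_\Lambda=1$. Put
$$H_a(x)=\sum_l\alpha_lu_a(x,l)F_l^\circ(x)-b_a(F).$$
Then $\pi(H_a)=0$ and $\|H_a\|\le C$. By (10) and (12), on $\Omega_j$,
$$r_t(F)=\psi_F(X_0)-\psi_F(X_t)-\sum_a\sum_{k\le t}\theta_{k-1,a}H_a(X_{k-1}).$$
Regard $H_a$ as a function of $(x,l,y)$, and write $\psi_a=\psi_{H_a}$. Apply (10) to $H_a$ and sum by parts. The inner sum becomes
$$\begin{aligned}
-\theta_{t,a}\psi_a(X_t)&+\sum_{k\le t}(\theta_{k,a}-\theta_{k-1,a})\psi_a(X_k)+\sum_{k\le t}\theta_{k-1,a}N_k(H_a^\circ)\\
&+\sum_{k\le t}\theta_{k-1,a}\sum_l(\alpha_{k,l}-\alpha_l)(H_a^\circ)_l(X_{k-1}).
\end{aligned}$$
Take the maximum over $t$ of the modulus of each of the three sums. By Lemma 6.1, (9), (12) and Doob's inequality, their expectations on $\Omega_j$ are at most $C\kappa\ell$, $C\varepsilon\ell^{1/2}$ and $C\varepsilon^2\ell$, respectively. Each is at most $C\ell^{4\eta}$.

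The remaining terms $\psi_F(X_0)$, $\psi_F(X_t)$ and $\theta_{t,a}\psi_a(X_t)$ have second moments at most $C$ on $\Omega_j$. Their maxima over $t$ therefore have expectations at most $C\ell^{1/2}$ on $\Omega_j$. Summing over the $m$ indices $a$ gives both bounds. $\square$

The next lemma gives the two algorithms a common form. In particular, it shows that the coefficients $b_a(w_{a'})$ form a Gram matrix, which makes the feedback stable.

**Lemma 6.4.** *For each algorithm there are a Hilbert space $\mathcal H$, a bounded linear map $J$ from $\mathcal H$ to $\{F\in L^2(\Lambda):\widetilde F=0\}$, a vector $\xi\in\mathcal H$, and vectors $e_a\in\mathcal H$ indexed by $a=(A,i)$ with $A\in\bigcup_j\mathcal A_j$, such that:*

*(a) the $e_a$ are uniformly bounded in norm and finitely additive in $A$;*

*(b) $Je_a=w_a^\circ$, $J\xi=F_f^\circ$, and $\langle u_a,J\zeta\rangle_\Lambda=\langle e_a,\zeta\rangle_{\mathcal H}$ for all $\zeta\in\mathcal H$;*

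*(c) if $\xi_\infty$ is the projection of $\xi$ onto the orthogonal complement of all the $e_a$, then $\|J\xi_\infty\|_\Lambda^2$ equals $v(f,\alpha)$ in the blind case and $\|\Pi f\|^2$ in the informed case.*

*Proof.* In both cases we use that the indicators of cells span a dense subspace of $L^2(\pi)$.

*Blind case.* Take $\mathcal H=\{F\in L^2(\Lambda):\widetilde F=0\}$, let $J$ be the identity, and put $e_a=u_a$ and $\xi=F_f^\circ$. Since $\widetilde{u_a}=0$, we have $u_a^\circ=u_a$, and (a) and (b) follow.

Any $F\in\mathcal H$ that does not depend on $y$ can be written as $\sum_iF(x,i)(\mathbf 1\{l=i\}-\alpha_i)$. So the closed span of the $e_a$ consists of exactly these functions. Now write
$$\xi=\big(g(y)-P_lg(x)\big)+\big(P_lg(x)-Pg(x)\big).$$
The second term lies in that span, and the first is orthogonal to every function of $(x,l)$. Hence $\xi_\infty=g(y)-P_lg(x)$, whose squared norm is $\sum_l\alpha_l\mathcal E_l(g)=v(f,\alpha)$.

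*Informed case.* Take $\mathcal H=L^2_0(\pi)$ with the equivalent inner product $\langle\zeta,\zeta'\rangle_{\mathcal H}=\langle\zeta,G\zeta'\rangle$. Put
$$J\zeta=G\zeta(y)-PG\zeta(x),\qquad e_a=\alpha_i(P_i-P)\mathbf 1_A,\qquad\xi=\bar f .$$
Part (a) and the first two identities in (b) follow from the definitions. By self-adjointness,
$$\langle u_a,J\zeta\rangle_\Lambda=\alpha_i\langle\mathbf 1_A,(P_i-P)G\zeta\rangle=\langle e_a,\zeta\rangle_{\mathcal H}.$$

Thus $\zeta$ is orthogonal in $\mathcal H$ to all the $e_a$ if and only if $P_iG\zeta=PG\zeta$ for every $i$. In that case $PG\zeta$ is fixed by every $P_i$, hence by $P$, and so it vanishes. It follows that $\zeta=G\zeta\in H_0$. Conversely, each $h\in H_0$ satisfies $Gh=h$ and is orthogonal to all the $e_a$. The complement is therefore $H_0$.

Since $\langle\zeta,h\rangle_{\mathcal H}=\langle\zeta,h\rangle$ for $h\in H_0$, both inner products give the same projection onto $H_0$. So $\xi_\infty=\Pi f$ and $J\xi_\infty=\Pi f(y)$. $\square$

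### 6.3. The feedback equation

*Proof of Theorems 4.1 and 5.1.* Ergodicity was shown in Lemma 6.1. By Lemmas 6.2(b) and 6.4(c), it remains to prove that, in the original time labelling,
$$S_n(f)=\sum_{k\le n}N_k(J\xi_\infty)+o_{\mathbb P}(\sqrt n).\tag{13}$$

We first work within epoch $j$. Define $B:\mathbb R^m\to\mathcal H$ by $Bc=\sum_ac_ae_a$, and put
$$\Gamma=B^*B,\qquad Q=\mathrm{Id}-\kappa\Gamma,\qquad K=\mathrm{Id}-\kappa BB^* .$$
Then $BQ=KB$ and $\|\Gamma\|\le Cm$. Take $j$ large enough that $\kappa\|\Gamma\|\le1$, so that $Q$ and $K$ are positive semidefinite contractions. By Lemma 6.4(b), $b_a(w_{a'})=\Gamma_{aa'}$ and $b(F_f)=B^*\xi$.

*Step 1: truncation is unlikely.* Applying Lemma 6.3 to each $w_a$ gives
$$T_t=Y_t-\Gamma\sum_{s=0}^{t-1}\theta_s,\tag{14}$$
where $Y_t=M_t+r_t(w)$ and $M_{t,a}=\sum_{k\le t}N_k(Je_a)$. Define
$$U_t=\kappa\sum_{s=0}^{t-1}Q^{t-1-s}Y_s,\qquad T'_t=Y_t-\Gamma U_t .$$
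Then $U_0=0$ and $U_{t+1}-U_t=\kappa T_t'$.

Each eigenvalue $\lambda$ of $\Gamma$ satisfies $\sum_{p\ge0}\kappa\lambda(1-\kappa\lambda)^p\le1$. Working in an orthonormal eigenbasis, we obtain
$$\max_t|T'_t|\le(1+\sqrt m)\max_t|Y_t| .$$
By Lemma 6.3, (9) and Doob's inequality, the right side has expectation $\lesssim\ell^{1/2}$ on $\Omega_j$. Let
$$\Omega_j'=\Omega_j\cap\{\max_t|T_t'|\le\varepsilon/\kappa\}.$$
Since $\varepsilon/\kappa=\ell^{1/2+\eta}/4$, Markov's inequality gives $\mathbb P(\Omega_j\setminus\Omega_j')\lesssim\ell^{-\eta}$. Hence
$$\sum_j\mathbb P\big((\Omega_j')^c\big)<\infty.\tag{15}$$
On $\Omega_j'$, induction on $t$ in (14) shows that $\sum_{s<t}\theta_s=U_t$, $T_t=T_t'$ and $\theta_t=\kappa T_t$.

*Step 2: a martingale approximation.* By Lemma 6.3, on $\Omega_j'$,
$$\sum_{k\le t}\bar f(X_k)=\sum_{k\le t}N_k(J\xi)-B^*\xi\cdot U_t+r_t(F_f).$$
Substitute $Y_s=M_s+r_s(w)$ in $U_t$. The terms $r_s(w)$ contribute to $B^*\xi\cdot U_t$ an amount whose modulus has expectation $\lesssim\kappa\ell\cdot\ell^{4\eta}=\ell^{5\eta}$ on $\Omega_j$. For deterministic $c$ we have $c\cdot M_s=\sum_{k\le s}N_k(JBc)$. So the terms $M_s$ contribute
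$$\sum_{k\le t}N_k\Big(J\sum_{p=0}^{t-k-1}\kappa BQ^pB^*\xi\Big)=\sum_{k\le t}N_k\big(J(\xi-K^{t-k}\xi)\big),$$
because $\kappa BQ^pB^*=K^p-K^{p+1}$. Therefore, on $\Omega_j'$,
$$\sum_{k\le t}\bar f(X_k)=\sum_{k\le t}N_k(JK^{t-k}\xi)+r_t',\qquad\max_t\mathbb E\big[|r'_t|;\Omega_j'\big]\lesssim\ell^{5\eta}.\tag{16}$$
This error is $o(\ell^{1/2})$, since $\eta<1/10$ and $m=\ell^{o(1)}$.

*Step 3: the feedback removes $\xi-\xi_\infty$.* We have $B^*\xi_\infty=0$, so $K\xi_\infty=\xi_\infty$. For fixed $t$ the vectors $K^{t-k}\xi$ are deterministic. Orthogonality of martingale differences and (9) give
$$\mathbb E\Big(\sum_{k\le t}N_k\big(JK^{t-k}\xi-J\xi_\infty\big)\Big)^2\le C\sum_{p<\ell}\|K^p(\xi-\xi_\infty)\|_{\mathcal H}^2 .\tag{17}$$
We claim that the right side is $o(\ell)$ as $j\to\infty$.

Given $\delta>0$, choose a finite linear combination $\zeta$ of the $e_a$ with $\|\xi-\xi_\infty-\zeta\|_{\mathcal H}\le\delta$. The partitions are nested and $e_a$ is additive in $A$. So for all large $j$ we can write $\zeta=Bc$, with the entries of $c$ bounded independently of $j$. Then
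$$\sum_{p<\ell}\|K^p\zeta\|_{\mathcal H}^2=\sum_{p<\ell}c\cdot\Gamma Q^{2p}c\le\frac{|c|^2}\kappa\le C_\delta\,m\,\ell^{1-\eta}=o(\ell).$$
As $K$ is a contraction, the sum on the right of (17) is at most $2\delta^2\ell+o(\ell)$. This proves the claim.

*Step 4: summing over epochs.* Put
$$\Delta_{j,t}=\sum_{k\le t}\big(\bar f(X_k)-N_k(J\xi_\infty)\big),$$
where the sum is over the first $t$ steps of epoch $j$. Steps 2 and 3 show that
$$\max_{t\le\ell_j}\mathbb E\big[|\Delta_{j,t}|;\Omega_j'\big]=o(2^{j/2}).$$
The difference between the two sums in (13) is $\sum_{j\le\log_2n}\Delta_{j,t_j}$, where the $t_j$ are deterministic. By (15), almost surely only finitely many $\Omega_j'$ fail. Those epochs, together with the finitely many initial epochs excluded above, contribute an amount that is almost surely bounded in $n$. The remaining epochs contribute an amount whose expected modulus is at most $\sum_{j\le\log_2n}o(2^{j/2})=o(\sqrt n)$. This proves (13). $\square$
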